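\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\ts}{\theta_\star}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rng}{range}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Repeated Inverse Reinforcement Learning\\ from an Unknown Scale-Invariant Planner}
\author{Claude}
\date{Autonomous unpublished manuscript}

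\begin{document}
\maketitle

\begin{abstract}
Inverse Reinforcement Learning normally relies on a model of the \emph{planner} that turns a human's rewards into behavior. We show that in the repeated setting, where the human plans for the sum of a hidden reward and a task reward, one symmetry can replace this model. If the agent chooses the task rewards and the planner is unaffected by positive rescaling of its input, then the hidden reward is identified up to the directions that do not affect behavior, however irrational the planner is. We give an efficient algorithm whose number of demonstrations is polynomial in the dimension and in the inverse of the planner's responsiveness. If the planner is also weakly competent, a bounded number of demonstrations lets the agent act near-optimally on every task of an adversarial sequence.
\end{abstract}

\section{Introduction}

The appeal of inverse reinforcement learning (IRL) \cite{ng} is that an agent who knows what a human wants can serve that human in new situations, and perhaps do better than the human would. Two ambiguities stand in the way. The first is that many rewards make the same policy optimal. Amin, Jiang and Singh \cite{amin} resolved it in their \emph{repeated IRL} problem, where an optimal human faces many tasks, each of which adds a known task reward to the human's intrinsic reward.

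The second ambiguity is that humans are not optimal, and we do not know how they fall short. A driver who avoids the highway may dislike it, may overestimate its traffic, or may not plan far enough ahead to see that it helps. Armstrong and Mindermann \cite{armstrong} showed that any behavior is compatible with any reward under some planner. They argued that neither additional environments nor a simplicity prior repairs this, and asked for minimal assumptions that would. The usual remedies are to posit a family of biases, to assume near-optimality, or to calibrate the planner on tasks whose entire reward is known.

We show that the task rewards of repeated IRL offer another remedy. Our assumption on the planner is that it behaves in the same way under the rewards $Y$ and $aY$ for $a>0$, which describe the same preferences. This allows false beliefs, myopia, time inconsistency, and even reward minimization. It implies that behavior, as a function of the task reward, is constant along the rays that leave one point, namely the task reward that cancels the intrinsic reward. The agent can locate this point without ever estimating the planner.

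Our contributions, all for an agent that can choose task rewards, are: (1) an exact description of what can be identified under an unknown scale-invariant planner; (2) an algorithm that identifies it in any one fixed environment, at a cost polynomial in the dimension and the inverse responsiveness and only polylogarithmic in the accuracy and in the resolution at which the planner responds, with a lower bound showing that a power of the last logarithm is necessary; (3) for scale-invariant and weakly competent planners, an agent that with high probability makes no mistakes on an infinite adversarial sequence of environments, after polynomially many demonstrations in total; and (4) an extension to planners that approach scale invariance quickly enough at high stakes, including maximum-entropy planners.

\section{Markov Decision Processes (MDPs)}

An environment $E$ consists of $d$ states, finitely many actions, an initial distribution, dynamics, and a discount factor $\gamma\in[0,1)$. A policy has the occupancy vector $\eta\in\RR^d$ with entries $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr(s_t=s)$, and its value under a reward $Y\in\RR^d$ is $Y^\top\eta$. The occupancies form a polytope $\Pcal_E$ of probability vectors, and planning is linear optimization over $\Pcal_E$. The gap between the best and the worst value is the seminorm
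\[
\rng_E(Y)=\max_{\eta,\eta'\in\Pcal_E}Y^\top(\eta-\eta')\le 2\|Y\|.
\]
Everything below applies equally to rewards on state-action pairs, with $d$ the number of pairs.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The variance of a random vector is the sum of the variances of its coordinates. The vectors $Z,Z'$ are independent and standard Gaussian in $\RR^d$. The letter $C$ denotes absolute constants, which we do not optimize. Running times count real arithmetic operations, square roots, and Gaussian or uniform samples.

\section{Problem setup}

As in \cite{amin}, the human has an unknown intrinsic reward $\ts\in[-1,1]^d$. A task is a known pair $(E,R)$, in which the human's reward is $Y=\ts+R$. We drop the assumption that the human maximizes it.

A \textbf{planner} assigns to each $E$ a measurable map from rewards $Y\in\RR^d$ to distributions over demonstrations. A demonstration may be a policy, a trajectory, or a single action. Each request by the agent returns a fresh draw from this distribution. The planner is unknown, and its behaviors in different environments need not be related.

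\begin{definition}
A planner is \emph{scale-invariant} if, in every environment, the rewards $Y$ and $aY$ give the same distribution over demonstrations for all $Y\in\RR^d$ and $a>0$.
\end{definition}

\begin{example}
With tie-breaking that ignores scale, the following planners are scale-invariant: optimal planning with wrong dynamics or a wrong discount factor; hyperbolic discounting; depth-limited search; maximizing a quantile or the conditional value at risk of the return; $\epsilon$-greedy Q-learning started from zero in each task; reward minimization; and any random mixture of these.
\end{example}

The agent encodes a demonstration as a vector $X$ with $\|X\|\le1$, such as an occupancy vector or a one-hot code. Given the environment and the encoding, the \textbf{mean response} is $F(Y)=\EE[X\mid Y]$. Scale invariance gives $F(aY)=F(Y)$.

The additive form of the reward is a substantive assumption. It says that $R$ reaches the planner through the same channel as $\ts$. A bias that acts exactly like a fixed bonus on states is therefore counted as part of $\ts$.

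We study two settings.

\textbf{1.} (Section~\ref{sec:agent}) \emph{Agent chooses the task rewards} in one fixed environment, and wants to estimate $\ts$.

\textbf{2.} (Section~\ref{sec:nature}) \emph{Nature chooses the tasks} that the agent must perform. Before acting, the agent may request demonstrations in the current environment under task rewards of its own choice.

\section{The challenge of an unknown planner}

Neither task rewards nor scale invariance is enough alone. Without scale invariance, the planner $Y\mapsto F(Y+v)$ with intrinsic reward $\ts-v$ reproduces the human's behavior in every task, for any $v$. Without task rewards, the behavior is reproduced by a planner that ignores its input, and such a planner is scale-invariant. Together, the two leave only the following ambiguity.

\begin{definition}
The \emph{null space} of a scale-invariant mean response $F$ is
\[
N=\{v\in\RR^d: F(y+v)=F(y)\text{ for almost every }y\}.
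\]
\end{definition}

The set $N$ is an additive group closed under positive scaling, so it is a subspace.

\begin{proposition}\label{prop:ident}
Let $F$ be scale-invariant and $\theta,\theta'\in\RR^d$. There is a scale-invariant $F'$ with $F(\theta+R)=F'(\theta'+R)$ for almost every $R$ if and only if $\theta-\theta'\in N$.
\end{proposition}
\begin{proof}
Let $v=\theta-\theta'$. If $v\in N$, take $F'=F$. Conversely, for almost every $y$,
\[
F(y+v)=F'(y)=F'(y/2)=F(y/2+v)=F(y+2v).\qedhere
\]
\end{proof}

For an optimal human whose occupancy is observed, $N=\{v:\rng_E(v)=0\}$. These directions stay hidden even from an agent who knows that the human is optimal.

Proposition~\ref{prop:ident} assumes that behavior is known for a continuum of tasks, and it does not suggest an algorithm. Indeed, for $d\ge2$, any finite set of mean responses is consistent with almost every $\theta$, because almost every $\theta$ puts the distinct points $\theta+R$ on distinct rays. The next section deals with this.

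\section{Agent chooses the task rewards}\label{sec:agent}

Fix an environment and an encoding. A planner that almost always ignores its input cannot be learned from quickly, so any bound must involve how much the behavior reacts. For a bounded function $f$, write $f_\sigma(y)=\EE f(y+\sigma Z')$, with $f_0=f$.

\begin{definition}
The \emph{responsiveness} of $F$ at resolution $\sigma\ge0$ is
\[
\lambda_F(\sigma)=\inf_{v\perp N,\ \|v\|=1}\EE\|F_\sigma(Z+v)-F_\sigma(Z)\|.
\]
\end{definition}

Responsiveness asks that behavior change when the reward changes. It does not ask that behavior improve.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $\lambda,\sigma,\epsilon,\delta\in(0,1)$, chooses task rewards for
\[
\tilde O\big(d^4\lambda^{-4}\log^4(2/\sigma)\log(2/\epsilon)\big)
\]
demonstrations and outputs $\hat\theta$ with the following guarantee.\footnote{Here $\tilde O$ hides powers of the logarithms of $d$, $1/\lambda$, $1/\delta$, $\log(2/\sigma)$ and $\log(2/\epsilon)$. Later uses are analogous.} For every $\ts\in[-1,1]^d$ and every scale-invariant planner with $\lambda_F(\sigma)\ge\lambda$, we have $\dist(\hat\theta,\ts+N)\le\epsilon$ with probability at least $1-\delta$. The algorithm knows neither the planner nor $N$. Its running time is polynomial in the number of demonstrations and the length of their encoding.
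\end{theorem}

Because the resolution enters through its logarithm, the theorem covers planners with exponentially intricate behavior. Call a planner a \emph{$\tau$-step program} if, for each value of its random seed, it performs at most $\tau$ arithmetic operations and sign tests, starting from the entries of $Y$ and arbitrary real constants, and outputs a demonstration determined by the outcomes of the tests.

\begin{corollary}\label{cor:all}
(a) There is one procedure whose estimates satisfy $\dist(\hat\theta_k,\ts+N)\to0$ almost surely, for every scale-invariant planner.

(b) If the planner is a scale-invariant $\tau$-step program with $\lambda_F(0)\ge\lambda$, then an agent who knows only $\tau$ and $\lambda$ obtains the guarantee of Theorem~\ref{thm:main} from $\tilde O(d^4\tau^4\lambda^{-4}\log(2/\epsilon))$ demonstrations.
\end{corollary}

Appendix~\ref{app:cor} proves the corollary. For the theorem we need three standard facts. They follow, respectively, from differentiating the Gaussian density and Bessel's inequality, from Cauchy--Schwarz applied to a likelihood ratio, and from tensorizing the Gaussian and uniform Poincar\'e inequalities.

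\begin{lemma}[Gaussian facts]\label{lem:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] If $\|f\|\le1$ and $\rho>0$, then $f_\rho$ is smooth, with Jacobian $Df_\rho(y)=\EE[f(y+\rho Z)Z^\top]/\rho$ and $\|Df_\rho\|_F\le1/\rho$. Its second derivative along a unit vector has norm at most $2/\rho^2$.
\item[(b)] If $x\sim\Ncal(0,\vartheta I)$ with $\vartheta\ge1$, and $h\ge0$, then $\EE h(x+a)\le e^{\|a-a'\|^2/2}\big(\EE h(x+a')^2\big)^{1/2}$.
\item[(c)] If $U$ is uniform on $[0,1]$ and independent of $Z$, $\|w\|\le1$, and $g$ is smooth and Lipschitz, then $\Var g(Z+Uw)\le2\,\EE\|Dg(Z+Uw)\|_F^2$.
\end{enumerate}
\end{lemma}

\subsection{A linear equation for the reward}

Let $c$ be the agent's current estimate. For any $y\in\RR^d$ and $\kappa>0$, the task reward $R=-c+y/\kappa$ has mean response
\[
F(\ts+R)=F\big(y+\kappa(\ts-c)\big).
\]
The agent thus controls the weight $\kappa$ on its own error, although it does not know that error. Increasing $\kappa$ has the same effect as moving $y$ in the direction $\ts-c$, and comparing the two effects gives a linear equation. The agent does not know at what scale the effects are visible, so it tries a random scale.

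The construction has parameters $c$, an invertible matrix $A$, a covariance $\Sigma\succeq0$, a smoothing radius $\rho>0$, and a depth $J\ge1$. Let $t_i=2^{-i}$ and $\vartheta=\sum_{i=0}^Jt_i^2\in[1,4/3]$. A \emph{path} consists of a background $\zeta\sim\Ncal(0,\Sigma)$ and, at each level $i=0,\dots,J$, a vector $z_i\sim\Ncal(0,I)$ and a number $U_i$ uniform on $[0,1]$, all independent. Put
\[
x=\sum_{i=0}^Jt_iz_i\sim\Ncal(0,\vartheta I),\qquad \kappa=1+\sum_{i=0}^Jt_iU_i\in[1,3].
\]
To \emph{query} a path is to request a demonstration under $R=-c+(\zeta+Ax+\rho Z')/\kappa$, with a fresh $Z'$. Writing $w=A^{-1}(\ts-c)$, scale invariance gives
\begin{equation}\label{eq:mean}
\EE[X\mid\text{path}]=F_\rho\big(\zeta+A(x+\kappa w)\big).
\end{equation}

A \textbf{probe} draws $j$ uniformly from $\{1,\dots,J\}$. It then draws four paths that share $\zeta$ and the levels below $j$ and are otherwise independent. It resets $U_j$ to $0$ in the third path and to $1$ in the fourth, and queries all four to obtain $X_1,\dots,X_4$. With $z^{(1)},z^{(2)}$ the level-$j$ Gaussian vectors of the first two paths, it returns
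\[
\tilde M=\ip{X_1}{X_2}\,z^{(1)}z^{(2)\top},\qquad \tilde b=\ip{X_1}{X_4-X_3}\,z^{(1)}.
\]
Let $V$ be the variance of \eqref{eq:mean} given $\zeta$, averaged over $\zeta$. It measures how much behavior varies over a region of shape $A$.

\begin{lemma}\label{lem:probe}
Suppose $\|w\|\le1$, and let $M=\EE\tilde M$ and $b=\EE\tilde b$. Then
\[
Mw=b,\qquad \|MA^{-1}\|\le1/\rho,\qquad V\le8J\tr M+2\cdot4^{-J}\|A\|^2/\rho^2 .
\]
\end{lemma}
\begin{proof}
Let $\xi_i=t_i(z_i+U_iw)$ and $p_j=w+\sum_{i<j}\xi_i$, so that $p_{J+1}=x+\kappa w$. For fixed $\zeta$, define
\[
G_{J+1}(p)=F_\rho(\zeta+Ap),\qquad G_j(p)=\EE\,G_{j+1}(p+\xi_j),\qquad \Gamma_j=t_j\,DG_j(p_j).
\]
Condition on $j$ and the shared variables. Gaussian integration by parts gives
\[
\EE[X_1z^{(1)\top}]=\EE[G_{j+1}(p_j+\xi_j)z_j^\top]=t_j\,\EE\,DG_{j+1}(p_j+\xi_j)=\Gamma_j,
\]
and the same holds for the second path. The fundamental theorem of calculus gives
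\[
\EE[X_4-X_3]=t_j\int_0^1\EE\,DG_{j+1}(p_j+t_jz_j+t_juw)\,w\,du=\Gamma_jw.
\]
The four queries are conditionally independent. Hence $M=\EE[\Gamma_j^\top\Gamma_j]$ and $b=\EE[\Gamma_j^\top\Gamma_j]w=Mw$.

We have $\|\Gamma_j\|\le1$ because $\|X_1\|\le1$. Also $\Gamma_jA^{-1}$ is $t_j$ times an average of values of $DF_\rho$, so its norm is at most $1/\rho$. This proves the second claim.

Given $\zeta$, the sequence $G_0(p_0),\dots,G_{J+1}(p_{J+1})$ is a martingale that starts at a constant and ends at \eqref{eq:mean}. By orthogonality of its increments and Lemma~\ref{lem:gauss}(c),
\[
V\le\sum_{i=0}^J2t_i^2\,\EE\|DG_{i+1}(p_{i+1})\|_F^2\le8\sum_{j=1}^J\EE\|\Gamma_j\|_F^2+2\cdot4^{-J}\|A\|^2/\rho^2 .
\]
The last sum equals $J\tr M$.
\end{proof}

We will bound $V$ from below as follows. Let $h(\zeta,p)=\|F_\rho(\zeta+Ap)-G_0(p_0)\|$, so that $V=\EE h(\zeta,x+\kappa w)^2$. Apply Lemma~\ref{lem:gauss}(b) with $a'=\kappa w$ for fixed $\zeta$ and $\kappa$, then average using Jensen's inequality. When $\|w\|\le1$, this gives for every fixed $a$
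\begin{equation}\label{eq:shift}
\EE h(\zeta,x+a)\le e^{(\|a\|+3)^2/2}\sqrt V .
\end{equation}

\subsection{Ellipsoid algorithm for an unknown planner}

The matrix $M$ can be very badly conditioned, since rapid variation of $F$ in one direction can mask all the others. So we do not solve $Mw=b$. We use the equation to shrink an ellipsoid $\Theta=\{c+Aw':\|w'\|\le1\}$, and shape the next probes like the new ellipsoid. Directions that have been learned are then perturbed less, and the others become visible. As in the ellipsoid algorithm of \cite{amin}, progress is counted by volume.

Algorithm~\ref{alg} takes a center $c_0$, a radius $r$, a smoothing radius $\rho\le4r$, a threshold $\nu\in(0,1]$, and a confidence $\delta$. With $\Lambda=\log(12dr/(\rho\nu))\ge1$, it sets
\[
J=\Big\lceil\log_4\frac{32r^2}{\nu\rho^2}\Big\rceil,\qquad \mu=\frac{\nu}{32J\sqrt d},\qquad K=\lceil Cd\Lambda\rceil,\qquad n=\Big\lceil\frac{CdK}{\mu^2}\log\frac{2dK}{\delta}\Big\rceil .
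\]

\begin{algorithm}[h]
\caption{Ellipsoid algorithm for an unknown planner}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $c_0,r,\rho,\nu,\delta$.
\STATE $Q(\theta)\leftarrow\|\theta-c_0\|^2/(4r^2)$,\quad $c\leftarrow c_0$,\quad $A\leftarrow\sqrt8\,rI$.
\FOR{at most $K$ updates}
\STATE Receive an environment, an encoding, and a covariance $\Sigma$.
\STATE Average $n$ independent probes with parameters $(c,A,\Sigma,\rho,J)$ to get $(\hat M,\hat b)$.
\STATE $Q(\theta)\leftarrow Q(\theta)+\|\hat MA^{-1}(\theta-c)-\hat b\|^2/\mu^2$.
\STATE Recompute $c,H,A$ so that $Q(\theta)=\min Q+(\theta-c)^\top H(\theta-c)$ and $AA^\top=2H^{-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrix $H$ starts at $I/(4r^2)$ and only increases. Hence $AA^\top$ only decreases, and $\|A\|^2\le8r^2$ always. Call an update \emph{informative} if its probes have $V\ge\nu$.

\begin{lemma}\label{lem:engine}
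Suppose the planner is scale-invariant and $\|\ts-c_0\|\le r$. The environments, encodings and covariances may depend on the past. With probability at least $1-\delta$, every ellipsoid contains $\ts$ and fewer than $K$ updates are informative. The number of demonstrations is $O(d^4\Lambda^4\nu^{-2}\log(2d\Lambda/\delta))$.
\end{lemma}
\begin{proof}
There are at most $4nK$ demonstrations and $J=O(\Lambda)$, which gives the count.

Let $r'=\rho\mu/(2\sqrt K)\le r$. Consider the points $\theta^0=\ts$ and $\theta^i=\ts+r'e_i$ for $i=1,\dots,d$, where $e_i$ are the basis vectors. We show by induction that after $k$ updates $Q(\theta^i)\le1+k/K$ for all $i$, except with probability $k\delta/K$. This holds for $k=0$.

Suppose it holds before an update. Since $\min Q\ge0$, we have $2\|A^{-1}(\theta-c)\|^2\le Q(\theta)$. So each $w^i=A^{-1}(\theta^i-c)$ has norm at most $1$, and in particular $\ts\in\Theta$. By Lemma~\ref{lem:probe},
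\[
\|Mw^i-b\|=\|MA^{-1}(\theta^i-\ts)\|\le r'/\rho=\mu/(2\sqrt K).
\]
Each entry of $\tilde M$ and of $\tilde Mw^i-\tilde b$ is bounded in absolute value by $|g|(|g'|+2)$, for centered Gaussians $g,g'$ of variance at most $1$. These at most $3d^2$ entries therefore have sub-exponential norm $O(1)$. By Bernstein's inequality \cite[Section 2.8]{vershynin}, with probability at least $1-\delta/K$ all their averages are within $\mu/(2\sqrt{dK})$ of their means. In that case, using $K\ge d$,
\[
\|\hat Mw^i-\hat b\|\le\mu/\sqrt K\quad\text{for all }i,\qquad \|\hat M-M\|_F\le\mu .
\]
The first inequality completes the induction. Assume from now on that these events hold at all updates.

At an informative update, the choice of $J$ and Lemma~\ref{lem:probe} give $\tr M\ge\nu/(16J)$. Then $\|M\|_F\ge\tr M/\sqrt d\ge2\mu$, so $\|\hat M\|_F\ge\mu$. Since $H=2A^{-\top}A^{-1}$, the update multiplies $\det H$ by
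\[
\det\Big(I+\frac{\hat M^\top\hat M}{2\mu^2}\Big)\ge1+\frac{\|\hat M\|_F^2}{2\mu^2}\ge\frac32 .
\]
On the other hand, $\theta^0$ and $\theta^i$ both lie within $\sqrt2$ of $c$ in the norm defined by $H$, so $H_{ii}\le8/r'^2$. Hadamard's inequality gives $\det H\le(8/r'^2)^d$. The number of informative updates is thus at most
\[
\frac{d\log(32r^2/r'^2)}{\log(3/2)}=\frac{d}{\log(3/2)}\log\frac{128r^2K}{\rho^2\mu^2}=O\big(d(\Lambda+\log C)\big),
\]
which is less than $K$ when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi$ be the orthogonal projection onto $N^\perp$. The algorithm works in $m=\lceil\log_2(\sqrt d/\epsilon)\rceil$ phases. Each phase starts with $\dist(c_0,\ts+N)\le r$, and initially $c_0=0$ and $r=\sqrt d$. A phase runs all $K$ updates of Algorithm~\ref{alg}, with confidence $\delta/m$ and
\[
\rho=4\sigma r,\qquad \nu=\lambda^2/(4e^{121}),\qquad \Sigma=16r^2I-\vartheta AA^\top\succeq0 .
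\]
The next phase starts from the final center, with radius $r/2$. Since $\Lambda=O(\log(2d/(\lambda\sigma)))$, the number of demonstrations is as claimed. It remains to show that a phase halves the distance.

The function $F_\rho$ is exactly invariant under shifts in $N$. So \eqref{eq:mean} remains true when $\ts$ is replaced by the point $\theta^\circ$ of $\ts+N$ nearest to $c_0$. Lemmas~\ref{lem:probe} and~\ref{lem:engine} use the human's behavior only through \eqref{eq:mean} and $\|X\|\le1$, so they apply to $\theta^\circ$. Assume the event of Lemma~\ref{lem:engine}.

We claim that an update with $\|\Pi A\|>r/2$ is informative. There are a unit vector $v\perp N$ and a vector $a$ with $\|a\|\le8$ such that $\Pi Aa=4rv$. By the choice of $\Sigma$, the vector $Y=\zeta+Ax$ is distributed as $4rZ$. Scale invariance gives $F_\rho(4ry)=F_\sigma(y)$. Using invariance along $N$ and then \eqref{eq:shift},
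\begin{align*}
\lambda&\le\EE\|F_\rho(Y+4rv)-F_\rho(Y)\|=\EE\|F_\rho(Y+Aa)-F_\rho(Y)\|\\
&\le\EE h(\zeta,x+a)+\EE h(\zeta,x)\le2e^{121/2}\sqrt V .
\end{align*}
Hence $V\ge\nu$, as claimed.

Some update is not informative, and $\|\Pi A\|^2=\|\Pi AA^\top\Pi\|$ never increases. So the final ellipsoid has $\|\Pi A\|\le r/2$. It contains $\theta^\circ$, and therefore $\dist(c,\ts+N)=\|\Pi(\theta^\circ-c)\|\le r/2$.
\end{proof}

\subsection{Lower bound}

Some dependence on $d$, $\epsilon$ and $\lambda$ is plainly needed. If demonstrations are binary and $N=\{0\}$, counting transcripts gives a lower bound of $\Omega(d\log(1/\epsilon))$. A planner that looks at its input only with probability $O(\lambda)$ forces $\Omega(1/\lambda)$ demonstrations. The role of $\sigma$ is less obvious, because an adaptive agent might hope to find the right scale by binary search. The next theorem rules this out.

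\begin{theorem}\label{thm:lower}
Let $d=2$, let demonstrations take the values $\pm1$, and let $\sigma$ be sufficiently small. Suppose an adaptive randomized algorithm uses at most $q$ demonstrations and achieves $\|\hat\theta-\ts\|\le1/10$ with probability at least $2/3$, for every $\ts\in[-1,1]^2$ and every scale-invariant planner with $N=\{0\}$ and $\lambda_F(\sigma)\ge1/4$. Then $q=\Omega(\log^{1/5}(1/\sigma))$.
\end{theorem}

The hard planner is a random function of the direction of $Y$, whose variation is spread evenly over $\Theta(\log(1/\sigma))$ scales. Changing $\ts$ typically changes the angle between two queries by a constant factor, and this affects only a few of the scales. Appendix~\ref{app:lower} gives the proof.

\section{Nature chooses the tasks}\label{sec:nature}

Theorem~\ref{thm:main} learns nothing about $N$, which may matter in a later environment. Moreover, responsiveness can be tiny in a badly conditioned environment. We now turn to the goal of acting well in new tasks, and obtain a bound that involves neither quantity.

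Nature reveals an infinite sequence of tasks $(E_t,R_t)$, possibly depending on the past. In round $t$ the agent may request demonstrations in $E_t$ under task rewards of its choice. It then picks a policy, and makes a \textbf{mistake} if that policy is more than $\epsilon$ below the optimal value for $\ts+R_t$. The benchmark is the true optimum, which the human may be far from reaching. Unlike in \cite{amin}, the human never evaluates the agent's policy. Let $\bar\eta_E(Y)$ be the expected occupancy of the policy that the human adopts under reward $Y$.

\begin{definition}
A planner is \emph{$\alpha$-competent} in $E$, for $\alpha\in(0,1]$, if for all $Y$,
\[
Y^\top\big(\bar\eta_E(Y)-\bar\eta_E(-Y)\big)\ge\alpha\cdot\rng_E(Y).
\]
\end{definition}

In words, a human who wants $Y$ gets somewhat more of it than a human who wants the opposite. This holds, for example, if the human always secures an $\alpha$ fraction of the possible improvement over some fixed and unknown habit.

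\begin{theorem}\label{thm:nature}
Suppose the planner is scale-invariant and $\alpha$-competent in every $E_t$. There is an agent that, given $\alpha$ and $\epsilon,\delta\in(0,1)$, makes no mistake in any round with probability at least $1-\delta$. If each demonstration reveals the occupancy of the human's policy, the total number of demonstrations over all rounds is
\[
\tilde O\big(d^8\alpha^{-4}\log^4(2/\epsilon)\big).
\]
If each demonstration is one trajectory of geometric random length, the total is $\tilde O(d^{12}\alpha^{-4}\epsilon^{-4})$. Each round takes time polynomial in this total and in the size of the task.
\end{theorem}

We use a result of Awerbuch and Kleinberg \cite{awerbuch}. Given linear optimization over a compact set, one can find in polynomial time a basis of its span, made of elements of the set, in which every element of the set has coordinates in $[-2,2]$.

\begin{proof}
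The agent keeps one run of Algorithm~\ref{alg} across all rounds, with $c_0=0$, $r=\sqrt d$, $\Sigma=0$ and $\rho=\alpha\epsilon/(32d^{3/2})$. We choose $\nu$ below. In a round with environment $E$, it computes such a basis $\beta_1,\dots,\beta_k$ for $\Pcal_E-\Pcal_E$. While
\begin{equation}\label{eq:wide}
\|A^\top\beta_i\|>\epsilon/(2d)\quad\text{for some }i
\end{equation}
and its budget of $K$ updates is not spent, it performs an update in $E$. It then plays a policy that is optimal for $c+R_t$.

Assume the event of Lemma~\ref{lem:engine}. We show below that every update is informative. The budget is then never spent, so \eqref{eq:wide} fails whenever the agent acts. If $\eta$ is the agent's occupancy and $\eta^\star$ an optimal one, the loss is at most
\[
(\ts-c)^\top(\eta^\star-\eta)\le\|A^\top(\eta^\star-\eta)\|\le2\sum_i\|A^\top\beta_i\|\le\epsilon .
\]

Suppose \eqref{eq:wide} holds, and let $Y=Ax$. Since $\rng_E(Y)\ge|\beta_i^\top Y|$, the event $\mathcal G=\{\rng_E(Y)\ge\epsilon/(4d)\}$ has probability at least $1/2$. Let $\bar\eta_\rho$ be the smoothing of $\bar\eta_E$. Apply competence at $Y+\rho Z'$ and average over $Z'$. Using $\EE\rng_E(Z')\le2\sqrt d$, we get on $\mathcal G$
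\begin{equation}\label{eq:comp}
Y^\top\big(\bar\eta_\rho(Y)-\bar\eta_\rho(-Y)\big)\ge\alpha\rng_E(Y)-2\rho\,\EE\rng_E(Z')\ge\tfrac\alpha2\rng_E(Y).
\end{equation}
Also, $x$ and $-x$ have the same law, so \eqref{eq:shift} gives
\begin{equation}\label{eq:sym}
\EE\|F_\rho(Y)-F_\rho(-Y)\|\le2e^{9/2}\sqrt V .
\end{equation}

\emph{Occupancies.} Fix $\eta_0\in\Pcal_E$. Encode $\eta$ by the coordinates of $\eta-\eta_0$ in the basis, divided by $2\sqrt d$. This encoding is affine and has norm at most $1$. Since $|Y^\top\beta_i|\le\rng_E(Y)$, any two occupancies satisfy $|Y^\top(\eta-\eta')|\le2d\rng_E(Y)\|X-X'\|$. By \eqref{eq:comp}, $\|F_\rho(Y)-F_\rho(-Y)\|\ge\alpha/(4d)$ on $\mathcal G$. By \eqref{eq:sym}, the update is informative for $\nu=\alpha^2/(Cd^2)$.

\emph{Trajectories.} Stop the trajectory at time $t\ge1$ with probability $(1-\gamma)\gamma^{t-1}$, and let $X$ be the one-hot code of its last state. Then $F=\bar\eta_E$. We have $\EE\|Y\|^2\le11d^2$, so with probability at least $1/4$ both $\mathcal G$ and $\|Y\|\le7d$ hold. In that case \eqref{eq:comp} gives $\|F_\rho(Y)-F_\rho(-Y)\|\ge\alpha\epsilon/(56d^2)$. By \eqref{eq:sym}, the update is informative for $\nu=\alpha^2\epsilon^2/(Cd^4)$.

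In both cases $\Lambda=O(\log(2d/(\alpha\epsilon)))$, and Lemma~\ref{lem:engine} gives the stated totals.
\end{proof}

\section{Working with approximate invariance}

A common model of a human has noise of a fixed size, which matters less when more is at stake. Such a planner is not scale-invariant. We show that it is enough for invariance to set in at a certain rate.

Fix an environment, an encoding, and $\sigma\in(0,1)$, and let $F$ be the mean response of \emph{any} planner. Write $F^L(y)=F(Ly)$ for its response at stakes $L$, and $F^L_\sigma$ for the smoothing of $F^L$. Define the \emph{defect} and the responsiveness at stakes $L$ by
\[
\Delta(L)=L\sup_y\|F^L_\sigma(y)-F^{2L}_\sigma(y)\|,\qquad \lambda_L=\min_{\|v\|=1}\EE\|F^L_\sigma(Z+v)-F^L_\sigma(Z)\|.
\]
Here the minimum is over all directions. If there is a known subspace that the planner ignores, we work in its orthogonal complement and estimate the projection of $\ts$.

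\begin{theorem}\label{thm:approx}
Suppose $L\ge\sqrt d$ and $\lambda_L\ge\lambda>0$. There is an efficient estimator that uses $\mathrm{poly}(d,L,1/\sigma,1/\lambda,1/\epsilon,\log(1/\delta))$ non-adaptively chosen task rewards and satisfies, with probability at least $1-\delta$,
\[
\|\hat\theta-\ts\|\le\epsilon+\frac C\lambda\Big(\Delta(L)+\frac{d}{\sigma^2L}\Big).
\]
\end{theorem}

So $\ts$ can be learned to any accuracy if $\Delta(L)\to0$ and $\lambda_L$ stays bounded away from zero. A bounded defect is not enough. If $F$ is scale-invariant, the planner $Y\mapsto F(Y+v)$ has defect at most $\|v\|/(2\sigma)$ by Lemma~\ref{lem:gauss}(a), and it hides a shift of $v$ in the reward.

\begin{example}[Noisy perception]\label{ex:noise}
The human applies an unknown scale-invariant planner, with mean response $F^\infty$ and null space $\{0\}$, to $Y+\xi$. The noise $\xi$ is fresh, has an unknown law that does not depend on $Y$, has mean zero, and satisfies $\EE\|\xi\|^2\le B$. Then $\Delta(L)\le2B/(\sigma^2L)$ and $\lambda_L\ge\lambda_{F^\infty}(\sigma)-2B/(\sigma L)^2$. The number of demonstrations needed for accuracy $\epsilon$ is therefore polynomial in $d$, $B$, $1/\sigma$, $1/\lambda_{F^\infty}(\sigma)$ and $1/\epsilon$.
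\end{example}

\begin{example}[Regularized planning]\label{ex:reg}
The human reveals an occupancy that maximizes $Y^\top\eta+\Omega(\eta)$. The function $\Omega\ge0$ is unknown, continuous on $\Pcal_E$, and zero at its vertices. With state-action rewards this includes maximum causal entropy planning \cite{ziebart} at any temperature. On the span of $\Pcal_E-\Pcal_E$, we have $\Delta(L)\to0$ and $\lambda_L$ has a positive limit.
\end{example}

The proofs for the theorem and both examples are in Appendix~\ref{app:approx}.

\section{Related work \& Conclusions}

Identification guarantees in IRL typically assume an optimal \cite{amin,aminsingh} or entropy-regularized \cite{cao} human. Zhang and Parkes \cite{zhang} used added rewards to elicit the reward of an optimal agent. Online inverse linear optimization \cite{gollapudi}, which is close to the linear bandit setting of \cite{amin}, now has tight and efficient regret bounds \cite{sakaue,gupta}. Guarantees that allow a suboptimal demonstrator, such as \cite{joshi,sakaue2}, compete with the demonstrator or degrade with its total suboptimality. In Theorem~\ref{thm:nature} the agent is near-optimal even though the human may be far from optimal in every task. The price is that the agent must be able to set task rewards.

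Work on biased humans includes inference within given families of biases \cite{evans,chan}, bounds on the harm of a wrong model \cite{hong,skalse}, and learning the planner from tasks with known rewards or from a near-optimal initialization \cite{shah}. We know of no earlier finite-sample guarantee that identifies the reward for a class of planners defined only by a symmetry. Our results are consistent with the impossibility theorem of \cite{armstrong}, since additivity and scale invariance are assumptions of the kind that paper calls for. In econometrics, homogeneity restrictions \cite{matzkin} and additive ``special regressors'' \cite{lewbel} serve a similar purpose, for utility maximizers with unknown noise.

Several of our tools come from elsewhere. Locating the apex of a conical pattern by least squares on gradients is the idea of F\"orstner's corner detector \cite{forstner}, and estimating a shift from gradients goes back at least to Lucas and Kanade \cite{lucas}. Hristache et al.\ \cite{hristache} iteratively reshape a smoothing kernel according to gradient estimates. De, Mossel and Neeman \cite{de} and Diakonikolas et al.\ \cite{diakonikolas} use queries to estimate gradients of Gaussian-smoothed functions and so detect their relevant directions. The determinant argument in Lemma~\ref{lem:engine} is standard for linear bandits \cite{dani}.

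We have shown that an agent can learn what a human wants without learning how the human plans, provided that it can set task rewards and the planner is scale-invariant, or approaches scale invariance as in Theorem~\ref{thm:approx}. Our exponents and constants are large, and we do not know the optimal ones. We also leave open the cases where the agent only watches tasks that it did not choose, and where the human's planner adapts to earlier tasks.

\appendix
\section*{Appendix}

\section{Proof of Corollary~\ref{cor:all}}\label{app:cor}

Assume $N\ne\RR^d$, since otherwise there is nothing to prove. By the triangle inequality and Lemma~\ref{lem:gauss}(b),
\begin{equation}\label{eq:res}
\lambda_F(\sigma)\ge\lambda_F(0)-3\big(\EE\|F(Z)-F_\sigma(Z)\|^2\big)^{1/2}.
\end{equation}

(a) Translation is continuous in $L^1$ on bounded sets, and $F$ is bounded. Hence $v\mapsto\EE\|F(Z+v)-F(Z)\|$ is continuous. It is positive on the unit sphere of $N^\perp$, so $\lambda_F(0)>0$. Also $F_\sigma\to F$ almost everywhere as $\sigma\to0$. By \eqref{eq:res}, $\lambda_F(1/k)\ge1/k$ for all large $k$. For $k=2,3,\dots$, run Theorem~\ref{thm:main} with $\lambda=\sigma=\epsilon=1/k$ and $\delta=2^{-k}$, and apply the Borel--Cantelli lemma.

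(b) We follow the rotation argument of Kane \cite{kane}. Fix the seed and $Z,Z'$, and run the program on $Y(\varphi)=Z\cos\varphi+Z'\sin\varphi$. The inputs are rational functions of $\tan(\varphi/2)$ of degree at most $2$, and each operation at most doubles the largest degree. The program's decision tree has at most $3^\tau$ tests. Each tested function is identically zero or has at most $2^{\tau+2}$ zeros and poles. So there are at most $T=4\cdot6^\tau+1$ angles such that the output is constant between consecutive ones.

The law of the curve $Y(\cdot)$ is invariant under shifts of $\varphi$. The outputs at $0$ and at $\arctan\sigma$ therefore differ with probability at most $T\sigma/(2\pi)$. Scale invariance gives $F(Z+\sigma Z')=F(Y(\arctan\sigma))$. By Jensen's inequality over the seed and $Z'$,
\[
\EE\|F(Z)-F_\sigma(Z)\|^2\le4T\sigma/(2\pi)\le T\sigma .
\]
For $\sigma=\lambda^2/(36T)$, inequality \eqref{eq:res} gives $\lambda_F(\sigma)\ge\lambda/2$. Since $\log(1/\sigma)=O(\tau+\log(1/\lambda))$, Theorem~\ref{thm:main} gives the claim. \qed

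\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $m=\lfloor\sigma^{-1/2}\rfloor$ and $S=\sum_{k\le m}1/k=\Theta(\log(1/\sigma))$. With independent standard Gaussians $a_k,a_k'$, define
\[
g(\varphi)=\sum_{k\le m}\frac{a_k\cos2k\varphi+a_k'\sin2k\varphi}{\sqrt{kS}} .
\]
This process has unit variance, and its covariance at angular difference $\psi$ is
\begin{equation}\label{eq:cov}
\operatorname{cov}(\psi)=\frac1S\sum_{k\le m}\frac{\cos2k\psi}{k}=\frac{-\log\max(|\sin\psi|,1/m)+O(1)}{S}.
\end{equation}
To see the second equality, use $1-\cos2k\psi\le2k^2\sin^2\psi$ for $k\le1/|\sin\psi|$. For larger $k$, sum by parts, using that partial sums of $\cos2k\psi$ are $O(1/|\sin\psi|)$.

On input $Y$, the planner computes $o=g(\arg Y)+\xi$ with fresh $\xi\sim\Ncal(0,1)$, where $\arg0=0$, and outputs the sign of $o$. It is scale-invariant. Its mean response is $F(Y)=f(\arg Y)$, where $f=2\Phi\circ g-1$ and $\Phi$ is the standard normal distribution function.

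\paragraph{The planner is responsive.}
Let $\sigma\to0$. Each $f(\varphi)$ is uniform on $[-1,1]$, and $\operatorname{cov}(\psi)\to0$ whenever $\sin\psi\ne0$. A second-moment computation with dominated convergence shows that, in probability, $\EE_ZF(Z)^2\to1/3$ and each fixed Fourier coefficient of $f$ tends to $0$.

For a unit vector $v$, the pair $(\arg Z,\arg(Z+v))$ has a density on the torus, because the map from $Z$ is a local diffeomorphism off the line $\RR v$. The densities for different $v$ are translates of one another. Approximating one of them in $L^1$ by a trigonometric polynomial shows that $\sup_v|\EE_ZF(Z)F(Z+v)|\to0$ in probability. Since $|F(Z)-F(Z+v)|\ge F(Z)^2-F(Z)F(Z+v)$, with probability tending to one we have $N=\{0\}$ and $\lambda_F(0)\ge0.3$.

The angle $\psi$ between $Z$ and $Z+\sigma Z'$ has $|\sin\psi|\le\sigma\|Z'\|/\|Z\|$, and $2\Phi-1$ is $1$-Lipschitz. Averaging also over $g$,
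\[
\EE|F(Z)-F_\sigma(Z)|^2\le2\,\EE[1-\operatorname{cov}(\psi)]\le4\,\EE\min(1,m^2\sin^2\psi)\to0,
\]
because $m\sigma\to0$. By \eqref{eq:res}, for small $\sigma$ the planner meets the theorem's conditions with probability at least $0.9$. Draw $\ts$ uniformly from $[-1,1]^2$, independently of $g$. The algorithm then succeeds with probability at least $0.6$. We may fix its internal randomness, and reveal to it the real numbers $o_1,\dots,o_q$.

\paragraph{The covariance hardly depends on the reward.}
Given $\ts=\theta$, the observations are noisy values of a Gaussian process in $R$ with kernel
\[
\Kcal_\theta(R,R')=\operatorname{cov}(\psi),\qquad |\sin\psi|=\frac{|\det(\theta+R,\,R'-R)|}{\|\theta+R\|\,\|\theta+R'\|}.
\]
Let $\bar\Kcal=\EE_\theta\Kcal_\theta$, which is also a covariance kernel with unit diagonal. For $R\ne R'$, the function $\log|\sin\psi|$ is a constant, plus the logarithm of the distance from $\theta$ to a line, minus the logarithms of its distances to two points. Each of these three logarithms has mean absolute deviation $O(1)$ over the square. Indeed, it varies by $O(1)$ if the line or point is at distance at least $1$ from the square, and has $L^1$ norm $O(1)$ otherwise. Truncation at $-\log m$ is $1$-Lipschitz, so \eqref{eq:cov} gives
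\begin{equation}\label{eq:kernel}
\EE_\theta|\Kcal_\theta(R,R')-\bar\Kcal(R,R')|\le C/S\qquad\text{for all }R,R'.
\end{equation}

\paragraph{Comparison with an uninformative experiment.}
In the \emph{reference experiment}, $\ts$ is drawn as before, but the observations use the kernel $\bar\Kcal$. The transcript is then independent of $\ts$, and the success probability is at most $\pi/400<0.01$.

In either experiment, given $\ts$ and the vector $o$ of earlier observations, the next observation is Gaussian with mean $k^\top(G+I)^{-1}o$ and variance $2-k^\top(G+I)^{-1}k\in[1,2]$. Here $G$ is the kernel matrix of the earlier queries, and $k$ lists their covariances with the new query. Let $D$ be the sum of $|\Kcal_{\ts}-\bar\Kcal|$ over all ordered pairs of queries so far, including the new one. We have $\|k\|\le\sqrt q$ and $\|(G+I)^{-1}\|\le1$, and the two versions of $k$ and of $(G+I)^{-1}$ differ by at most $D$. So the means differ by at most $2\sqrt qD\|o\|$ and the variances by at most $3qD$. The total variation distance between the two conditional laws is thus at most $CD(\sqrt q\|o\|+q)$.

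The total variation distance between the two joint laws of $\ts$ and the transcript is at most the sum of these $q$ conditional distances, averaged under the reference experiment. There, \eqref{eq:kernel} gives $\EE[D\mid\text{transcript}]\le Cq^2/S$. Also, the standardized innovations form a standard Gaussian vector $\varepsilon\in\RR^q$. Each $o_i$ is the inner product of $\varepsilon$ with a row of a Cholesky factor, and that row has norm $\sqrt2$. Hence $\EE\|o\|\le\sqrt{2q}\,\EE\|\varepsilon\|\le\sqrt2q$. The total distance is therefore at most $Cq^5/S$. It is at least $0.59$, so $q=\Omega(S^{1/5})$. \qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Draw independent standard Gaussian vectors $Z,z_1,\dots,z_4$. Obtain $X_i$ under the task reward $L(Z+\sigma z_i)$ for $i=1,2,4$, and $X_3$ under $2L(Z+\sigma z_3)$. Put
\[
\tilde M=\sigma^{-2}\ip{X_1}{X_2}z_1z_2^\top,\qquad \tilde b=(2L/\sigma)\ip{X_1}{X_4-X_3}z_1 .
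\]
The estimator averages independent copies and returns $\hat M^{-1}\hat b$.

Let $G=F^L_\sigma$, $u=\ts/L$ and $\Gamma=DG(Z+u)$, and note that $\|u\|\le1$. Given $Z$, Lemma~\ref{lem:gauss}(a) yields $\EE[X_iz_i^\top]=\sigma\Gamma$ for $i=1,2$. Also
\[
2L\,\EE[X_4-X_3\mid Z]=2L\big[G(Z+u)-G(Z+u/2)\big]+2L\big[F^L_\sigma-F^{2L}_\sigma\big](Z+u/2).
\]
By Taylor expansion at $Z+u$, this equals $\Gamma\ts+\omega$ with $\|\omega\|\le\bar\omega:=d/(2\sigma^2L)+2\Delta(L)$. So the means of $\tilde M$ and $\tilde b$ are $M=\EE[\Gamma^\top\Gamma]$ and $b=M\ts+\EE[\Gamma^\top\omega]$.

For a unit vector $v$, Lemma~\ref{lem:gauss}(b) gives
\[
\lambda\le\int_0^1\EE\|DG(Z+tv)v\|\,dt\le e^2(v^\top Mv)^{1/2}.
\]
Hence $M\succeq e^{-4}\lambda^2I$. The bias $a=M^{-1}b-\ts$ satisfies $a^\top Ma=\EE\ip{\Gamma a}{\omega}\le(a^\top Ma)^{1/2}\bar\omega$, and therefore $\|a\|\le e^2\bar\omega/\lambda$.

Finally, the entries of $\tilde M$ and $\tilde b$ have sub-exponential norm $O(L/\sigma^2)$, while $\|M^{-1}\|\le e^4/\lambda^2$ and $\|b\|\le4L/\sigma$. By Bernstein's inequality, polynomially many copies give $\|\hat M^{-1}\hat b-M^{-1}b\|\le\epsilon$ with probability at least $1-\delta$. \qed

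\paragraph{Verification of Example~\ref{ex:noise}.}
Scale invariance of $F^\infty$ gives $F^L_\sigma(y)=\EE F^\infty_\sigma(y+\xi/L)$. The first-order term of the Taylor expansion has mean zero. By Lemma~\ref{lem:gauss}(a), $\sup_y\|F^L_\sigma(y)-F^\infty_\sigma(y)\|\le B/(\sigma L)^2$, and both bounds follow.

\paragraph{Verification of Example~\ref{ex:reg}.}
Let $F^\infty$ be the response of an optimal planner, and let
\[
\Psi(Y)=\max_{\eta\in\Pcal_E}\big(Y^\top\eta+\Omega(\eta)\big)-\max_{\eta\in\Pcal_E}Y^\top\eta\ \in[0,\max\Omega].
\]
Both maxima are convex and Lipschitz in $Y$. Almost everywhere their maximizers are unique and equal their gradients, so $\nabla\Psi=F-F^\infty$ almost everywhere. Gaussian integration by parts gives
\[
L\|F^L_\sigma(y)-F^\infty_\sigma(y)\|=\sigma^{-1}\big\|\EE[Z\,\Psi(L(y+\sigma Z))]\big\|\le\sigma^{-1}\big(\EE\Psi(L(y+\sigma Z))^2\big)^{1/2}.
\]
Suppose the best vertex for $Y$ beats all other vertices by a margin $t$. A regularized maximizer $\eta$, written as a mixture of vertices, then has weight at most $\max\Omega/t$ on the others. Since $\Psi(Y)\le\Omega(\eta)$, and $\Omega$ is continuous and zero at the vertices, $\Psi(Y)\to0$ uniformly as $t\to\infty$.

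The margin of $L(y+\sigma Z)$ is below $\sqrt L$ only if $y+\sigma Z$ lies in one of finitely many slabs whose widths are proportional to $L^{-1/2}$. The probability of this tends to $0$ uniformly in $y$. Hence $L\sup_y\|F^L_\sigma(y)-F^\infty_\sigma(y)\|\to0$, and so $\Delta(L)\to0$.

Both sets of maximizers depend only on the projection of $Y$ onto the span of $\Pcal_E-\Pcal_E$, which is the orthogonal complement of the null space of $F^\infty$. On that span, $\lambda_L\to\lambda_{F^\infty}(\sigma)$. This limit is positive by compactness of the sphere, because Gaussian smoothing is injective on bounded functions modulo null sets.

\end{document}
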